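# The Price of a Fixed Retriever in Two-stage Risk Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage risk control starts from a pre-trained retriever and ranker and calibrates one threshold for each. We determine how close this design can come to the smallest prediction sets that the same features allow. The retriever is fixed before the user chooses the risk levels and the weights on the two set sizes, and the calibrated system may exceed the oracle's risk levels by a factor $1+\eta$. For additive losses, including recall and modified nDCG, the best retriever has worst-case size ratio $\ln(1/\eta)+O(1)$. The lower bound holds even when the distribution is known, and an explicit population-level score attains it. When all stages share one loss, retrieving by posterior relevance has ratio exactly $1+1/\eta$, and with three or more stages the best ratio is $1/(4\eta)+O(1)$, however many stages there are. With two stages, $n$ calibration queries, fixed confidence and a risk margin of order $n^{-1/2}$, the best possible size guarantee is a factor $\frac12\ln n+O(1)$.

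## 1 Introduction

Distribution-free calibration lets a user attach a risk guarantee to a model that has already been trained. In one stage, this separation of training from calibration need not cost anything. For a loss such as recall, the Neyman–Pearson lemma provides a single score whose level sets are the smallest possible at every risk level. One can aim to learn that score first and choose the level later.

Search systems have at least two stages: a retriever selects candidates and a ranker filters them. Xu et al. (2024) developed risk control for such systems. Their methods certify a collection of threshold pairs and select the pair with the smallest sets. They suggest counting the size of the retrieved set as well as that of the final set. Their design is sequential, in that the retrieved set depends on one parameter and grows with it. Later work has strengthened the calibration step, but takes the best thresholds for the given models as its benchmark. This leaves open whether any choice of models makes those thresholds nearly optimal.

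We show that in general no choice does, and we determine the loss up to an additive constant. The benchmark is an oracle cascade that uses the same features and is designed for the user's risk levels and size weights. The calibrated system may exceed the oracle's levels by a factor $1+\eta$, where $0<\eta\le1/8$. Its *price* is the worst-case ratio of weighted set sizes. For additive losses we prove the following.

| Setting | Retriever | Price |
|---|---|---|
| Two stages | best possible | between $\ln(1/\eta)-2$ and $\ln(1/\eta)+3$ |
| $K\ge3$ stages, common loss | best possible | between $1/(4\eta)$ and $1/(4\eta)+1$ |
| $K\ge2$ stages, common loss | posterior relevance | exactly $1+1/\eta$ |

The lower bounds hold at the population level, so neither more calibration data nor a better testing procedure removes them. In two stages, the standard retrieval score can be improved exponentially. From three stages on, the largest possible improvement in the price tends to a factor of four as $\eta\to0$.

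### Related work

**Conformal prediction.** The methods of Xu et al. (2024) build on learn-then-test (LTT; Angelopoulos et al., 2021) and conformal risk control (Angelopoulos et al., 2024). Andéol et al. (2025) obtain finite-sample two-stage control without data splitting. Joshi et al. (2025) control several sequential risks and prove near-optimality among thresholds on given scores. Laufer-Goldshtein et al. (2022) and He et al. (2026) search for inexpensive certified configurations. Aldirawi et al. (2026) study how the excess risk depends on the sample and grid sizes. The obstruction studied here is of a different kind, since it persists when the distribution is known. For optimal sets in one stage, see Sadinle et al. (2019) and Bates et al. (2021).

**Ranked retrieval.** The probability ranking principle is due to Robertson (1977). The closest work to ours is Zheng et al. (2024), who show that the principle can fail at an early stage. They propose a ranking that depends on the selection probabilities of a given downstream pipeline. We ask for one ranking that serves every setting of the downstream stages, and we bound what any ranking can achieve. Hou et al. (2026) measure empirically how far calibrated cascades are from the best thresholds for a given proxy model.

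**Sources of the techniques.** Our two-stage score is built from the reservation values of Weitzman (1979). We combine them with logarithmic weights of the kind used in online search (El-Yaniv et al., 2001). Comparing with a slightly handicapped oracle follows Sleator and Tarjan (1985). Our multi-stage upper bounds are related in spirit to the stopping rules of Ma and Tzamos (2023), which are competitive without knowing how informative later signals will be.

## 2 Problem setup

### 2.1 Data structure and losses

A random query comes with finitely many documents $d\in[N]$. Stage $k\in[K]$ observes features generating a $\sigma$-field $\mathcal F_k$, with $\mathcal F_1\subseteq\dots\subseteq\mathcal F_K$. The labels determine weights $W^{(k)}_d\ge0$ with $\sum_dW^{(k)}_d=1$. The loss at stage $k$ is the total weight of the documents that have been discarded. A *problem* is a joint distribution of features and weights.

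Both losses of Xu et al. (2024) have this form. For their retrieval loss, $W^{(1)}$ is uniform on the relevant documents. For their modified nDCG loss, $W^{(2)}$ is proportional to $1/\log(j+1)$ on the $j$th document of the ideal ranking. When $K=2$ we allow arbitrary $W^{(1)}$ and $W^{(2)}$. When $K\ge3$ we assume a *common loss*, meaning that $W^{(k)}=W$ for all $k$.

A *cascade* is a sequence of sets $A_1\supseteq\dots\supseteq A_K$, where $A_k$ is determined by $\mathcal F_k$ and by random coins independent of the query. Its risks, sizes and objective are

$$
R^{(k)}(A)=\mathbb E\sum_{d\notin A_k}W^{(k)}_d,\qquad s_k(A)=\mathbb E|A_k|,\qquad \mathcal L_c(A)=\sum_{k=1}^Kc_ks_k(A).
$$

An *operating point* consists of risk levels $\alpha\in(0,1)^K$ and size weights $c\in(0,\infty)^K$. The oracle value is

$$
\mathrm{OPT}(\alpha,c)=\inf\{\mathcal L_c(A):R^{(k)}(A)\le\alpha_k\text{ for all }k\}.
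$$

For a function $f$ of the query and the document, write $\mu(f)=\mathbb E\sum_df_d$. Thus $\mu$ is a finite measure. Averaging over the coins of a cascade gives $\mathcal F_k$-measurable inclusion probabilities $a_1\ge\dots\ge a_K$, with

$$
s_k(A)=\mu(a_k),\qquad R^{(k)}(A)=\mu\big((1-a_k)W^{(k)}\big).
$$

### 2.2 The price of a fixed retriever

A *retriever* is a score $M_d\in[0,1]$ computed from $\mathcal F_1$ and coins. An *$M$-cascade* is a cascade whose first set is

$$
C^{(1)}(\lambda)=\{d:M_d\ge1-\lambda\}
$$

for some constant $\lambda\in[0,1]$. We also allow the inequality to be strict. The later stages are unrestricted. Let $\mathrm{OPT}_M$ be defined like $\mathrm{OPT}$, with the infimum taken over $M$-cascades. The price is

$$
\rho_K(\eta)=\sup_{\text{problems}}\ \inf_M\ \sup_{\alpha,c}\ \frac{\mathrm{OPT}_M((1+\eta)\alpha,c)}{\mathrm{OPT}(\alpha,c)}.
$$

The retriever may depend on the distribution and on $\eta$, but not on the operating point. The threshold and all later stages may depend on all three.

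## 3 Limits of two-stage risk control

### 3.1 Lower bound

**Theorem 1.** *Let $0<\eta\le1/8$.*

*(a) There is a two-stage problem, with the recall and modified nDCG losses, that has the following property. For every retriever $M$ there are a level $\beta$ and weights $c$ such that every $M$-cascade $C$ with $R^{(2)}(C)\le(1+\eta)\beta$ satisfies*

$$
\mathcal L_c(C)\ge\big(\ln(1/\eta)-2\big)\,\mathrm{OPT}\big((\beta,\beta),c\big).
$$

*(b) There is such a problem for which the same conclusion holds, with factor $\frac16\ln(1/\eta)-1$, for every cascade whose first set is an initial segment of the ranking by $M$ (ties ordered by index). The length of the segment may be random and may depend on the query.*

*In both parts, the problem can be chosen so that $\beta$ is below any prescribed positive number.*

In the construction, the documents form blocks of equal size. Blocks with more relevant documents are harder for the ranker to narrow down. The oracle retrieves the richest block that it can afford at the second stage, and this block changes with the operating point. A nested family cannot exchange one block for another, so it has to accumulate them.

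Part (b) covers top-$k$ retrieval and query-dependent cutoffs. It also covers every calibration procedure that controls risk in expectation, because an independent calibration sample can be regarded as part of the coins.

### 3.2 A retriever that attains the bound

We first define a fractional version of the top $s$ documents. For an $\mathcal F_1$-measurable $f$ with values in $[0,1]$ and for $s>0$, let

$$
\tau_f(s)=\inf\{u\ge0:\mu(f>u)\le s\},\qquad \mathrm{top}_s(f)=\mathbf 1\{f>\tau_f(s)\}+\pi\mathbf 1\{f=\tau_f(s)\}.
$$

Here $\pi=0$ if $\tau_f(s)=0$. Otherwise $\pi$ is the smallest number in $[0,1]$ for which $\mu(\mathrm{top}_s(f))=s$.

Next, for $t\in[0,1]$ and $z>0$, define

$$
p=\mathbb E[W^{(1)}\mid\mathcal F_1],\qquad V=\mathbb E[W^{(2)}\mid\mathcal F_2],
$$

$$
g_t=\mathbb E[(V-t)_+\mid\mathcal F_1],\qquad T_z=\inf\{t\in[0,1]:g_t\le z\}.
$$

The quantity $g_t$ is the value of passing a document to a ranker with threshold $t$. The quantity $T_z$ is Weitzman's reservation value at inspection cost $z$, truncated at zero. With $\tau(s)=\tau_{g_0}(2s)$, set

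$$
y_s=\min\Big\{1,\ \mathrm{top}_s(p)+\int_{\eta\tau(s)}^1\mathrm{top}_s(T_z)\,\frac{dz}{z}\Big\}.\tag{1}
$$

Give each document an independent uniform variable $U$, and let

$$
\sigma=\inf\{s\in\mathbb Q_{>0}:U\le y_s\},\qquad M^\star=\frac1{1+\sigma}.
$$

For the ranker we use $V$ with ties broken at random. Explicitly, its score is $F(V-)+U'\{F(V)-F(V-)\}$, where $F$ is the distribution function of $V$ under $\mu/N$ and $U'$ is another independent uniform variable. As in Xu et al. (2024), the final set consists of the retrieved documents whose ranker score is at least $1-\gamma$.

**Theorem 2.** *Consider any two-stage problem and any $\eta\in(0,1]$. For every cascade $A$ with $s_1(A)>0$, there is a pair $(\lambda,\gamma)$ for these two scores whose cascade $C$ satisfies*

$$
s_1(C)\le\big(\ln(1/\eta)+3\big)s_1(A),\qquad s_2(C)\le s_2(A),
$$

$$
R^{(1)}(C)\le R^{(1)}(A),\qquad R^{(2)}(C)\le(1+\eta)R^{(2)}(A).
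$$

The lower bound allows an arbitrary second stage, while the upper bound uses only a threshold on a fixed ranker. Together they give the following.

**Corollary 1.** *For $0<\eta\le1/8$, we have $\ln(1/\eta)-2\le\rho_2(\eta)\le\ln(1/\eta)+3$.*

### 3.3 Three or more stages

The proof of Theorem 2 uses the fact that the functions $g_t$ are ordered: a stricter ranker lowers the value of every document. With two downstream stages, one can become stricter while the other becomes more lenient. This changes the price exponentially.

**Theorem 3.** *Let $K\ge3$ and $0<\eta\le1/8$. For problems with a common loss,*

$$
\frac1{4\eta}\le\rho_K(\eta)\le\frac1{4\eta}+1.
$$

*The lower bound holds for the recall loss, even if the risk levels are known when the retriever is designed. The upper bound is attained by $M=U\cdot\mathbb E[W\mid\mathcal F_1]$, where $U$ is an independent uniform variable.*

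The upper bound lets the later stages adapt freely to the operating point. Theorem 4 below shows that the order $1/\eta$ is also attained when every stage thresholds a fixed score.

## 4 Application to ranked retrieval

### 4.1 Parameter pair selection from calibration data

Given $n$ i.i.d. calibration queries, the LTT procedure of Xu et al. (2024) returns a set $\mathcal R$ of threshold pairs with the guarantee

$$
\mathbb P\big(R^{(1)}\le\alpha_1\text{ and }R^{(2)}\le\alpha_2\text{ at every pair in }\mathcal R\big)\ge1-\delta.\tag{2}
$$

A size objective is then minimized over $\mathcal R$. Since risks are estimated to accuracy of order $n^{-1/2}$, it is natural to compare the result with an oracle whose levels are lower by that order.

**Corollary 2.** *There are universal constants $C_0,C_1$ such that the following holds. Let $0<\delta\le1/2$ and suppose that $\epsilon_n=C_0\sqrt{\ln(2/\delta)/n}\le1/192$.*

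*(a) Every two-stage problem has a retriever and a ranker, not depending on the operating point, with the following property. Whenever $\alpha_1,\alpha_2>3\epsilon_n$, a set $\mathcal R$ computed from the empirical risks satisfies (2), and with probability at least $1-\delta$,*

$$
\inf_{\mathcal R}\mathcal L_c\le\big(\tfrac12\ln n+3\big)\,\mathrm{OPT}(\alpha-3\epsilon_n,c).
$$

*(b) There is a problem, depending on $n$ and $\delta$, such that every retriever has an operating point with the following property. For any ranker and any $\mathcal R$ satisfying (2), with probability at least $1-\delta$,*

$$
\inf_{\mathcal R}\mathcal L_c\ge\big(\tfrac12\ln n-\tfrac12\ln\ln(2/\delta)-C_1\big)\,\mathrm{OPT}(\alpha-3\epsilon_n,c).
$$

In one stage, the Neyman–Pearson lemma gives the analogue of (a) with factor one. Part (b) shows that no method of controlling the family-wise error rate restores this in two stages.

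### 4.2 Retrieving by posterior relevance

The probability ranking principle suggests the scores $p_k=\mathbb E[W\mid\mathcal F_k]$. Their price can be found exactly.

**Theorem 4.** *Let $K\ge2$ and $\eta>0$, and assume a common loss. For every cascade $A$ there is a cascade $C$, obtained by applying a strict or weak threshold to $p_k$ at each stage, such that for all $k$,*

$$
s_k(C)\le(1+1/\eta)s_k(A),\qquad R^{(k)}(C)\le(1+\eta)R^{(k)}(A).
$$

*Conversely, for every $\rho<1+1/\eta$ there are a problem with the recall loss and an operating point at which $\mathrm{OPT}_{p_1}((1+\eta)\alpha,c)\ge\rho\,\mathrm{OPT}(\alpha,c)$.*

For example, take two stages and $\eta=0.01$. Exact posterior relevance has price $101$, while the retriever built from (1) has price below $7.7$. No retriever can guarantee a price below $2.6$.

## 5 Conclusion & Discussion

We have determined, up to additive constants, the cost of fixing a retriever before the operating point is known. It is logarithmic in $1/\eta$ for two stages and, with a common loss, linear in $1/\eta$ for any larger number. We close with one extension and the limits of the results.

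**Several retrievers.** A calibration procedure could also choose among $q$ retrievers after seeing the operating point. The lower bounds of Theorems 1(a) and 3 then hold with their factors divided by $q$; see the remark after (6).

**Scope.** The lower bounds are worst-case statements. They use very large document collections and widely varying size weights, and they do not apply to a retriever that is retrained for each operating point. The upper bounds use conditional expectations under the true distribution, as the one-stage optimal score does. We do not analyze how well these can be learned.

## Technical Appendix

### A.1 Block problems

All the lower bounds use one construction. Fix integers $r_0\ge0$ and $r_1,\dots,r_J\ge1$, and put $r=\sum_{\ell=1}^Jr_\ell$. For a large integer $Q\ge r$, we will specify integers

$$
N_{\ell,1}\ge\dots\ge N_{\ell,K}\ge Q,\qquad \ell\in[J].
$$

Each query has $r_0$ documents that are known to be relevant, together with disjoint blocks $B_{\ell,1}$ of sizes $N_{\ell,1}$. Independently across blocks, $B_{\ell,k+1}$ is a uniformly random subset of $B_{\ell,k}$ of size $N_{\ell,k+1}$. The relevant documents of block $\ell$ form a uniformly random subset $Y_\ell\subseteq B_{\ell,K}$ of size $r_\ell$. Stage $k$ observes the sets $B_{\ell,i}$ for all $\ell$ and all $i\le k$.

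All relevant documents have the same grade, and their order in the ideal ranking is uniformly random. Hence the recall risk and the modified nDCG risk of a set both equal the expected number of missed relevant documents divided by $r_0+r$.

**Operating points.** Let $A^\ell$ keep the $r_0$ known documents and $B_{\ell,k}$ at stage $k$. Its risk at every stage is

$$
\beta_\ell=\frac{r-r_\ell}{r_0+r}.
$$

This lies in $(0,1)$ when $J\ge2$, and it can be made arbitrarily small by increasing $r_0$. Operating point $\ell$ has all levels equal to $\beta_\ell$ and has weights

$$
c_1=\frac1{N_{\ell,1}},\qquad c_k=\frac1{QN_{\ell,k}}\quad(k\ge2).
$$

The cascade $A^\ell$ shows that the oracle value there is at most $(1+r_0/Q)(1+K/Q)$.

**Consequences of a small ratio.** To prove a lower bound $\rho>0$, put

$$
D=\rho(1+r_0/Q)(1+K/Q),
$$

so that $D\to\rho$ as $Q\to\infty$. If the bound fails at operating point $\ell$, some permitted cascade $C^\ell$ has final risk at most $(1+\eta)\beta_\ell$ and objective at most $D$. Write

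$$
x^\ell_j=\mathbb E|C^\ell_K\cap Y_j|/r_j\in[0,1].
$$

The risk bound gives $r-\sum_jr_jx_j^\ell\le(1+\eta)(r-r_\ell)$, that is,

$$
\sum_{j=1}^Jr_jx^\ell_j\ge r_\ell-\eta(r-r_\ell).\tag{3}
$$

Given $\mathcal F_k$ and the coins, each document of $B_{j,k}$ is relevant with probability $r_j/N_{j,k}$. Since $C_K^\ell\subseteq C_k^\ell$,

$$
x^\ell_j\le\mathbb E|C^\ell_k\cap B_{j,k}|/N_{j,k}\qquad\text{for every }k.\tag{4}
$$

For $k\ge2$, the objective bound gives $s_k(C^\ell)\le DQN_{\ell,k}$. Therefore

$$
x^\ell_j\le D/Q\qquad\text{if }N_{j,k}\ge Q^2N_{\ell,k}\text{ for some }k\ge2.\tag{5}
$$

Finally, suppose that the $N_{\ell,1}$ are all equal and that $C^1,\dots,C^J$ are $M$-cascades for one retriever. Their first sets are nested, so the union $G$ of these sets equals one of them. With $w_j=\mathbb E|G\cap B_{j,1}|/N_{j,1}$, the objective bound and (4) give

$$
\sum_jw_j\le D,\qquad x_j^\ell\le w_j\quad\text{for all }j,\ell.\tag{6}
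$$

With $q$ retrievers, $G$ is a union of at most $q$ of the first sets, and (6) holds with $qD$ in place of $D$. This is the only change needed for the extension in Section 5.

In each argument below, how large $Q$ must be does not depend on the retriever.

### A.2 Proof of Theorem 1

We may assume that the claimed factor $\rho$ is positive. Take

$$
N_{\ell,1}=Q^{2J},\qquad N_{\ell,2}=Q^{2(J+1-\ell)}.
$$

Suppose that for some retriever the bound fails at all $J$ operating points. By (5), $x^\ell_j\le D/Q$ whenever $j<\ell$.

**Part (a).** Let $J\ge2$ be the largest integer with $J(J+1)\le1/\eta$. Put

$$
v_\ell=\frac1{\ell(\ell+1)},\qquad r_\ell=(J+1)!\,v_\ell.
$$

Since $\sum_\ell v_\ell<1$, inequalities (3) and (6) give

$$
\sum_{j\ge\ell}v_jw_j\ge v_\ell-\eta-D/Q,\qquad\ell\in[J].
$$

Multiply by $2\ell$ and sum over $\ell$. Because $\sum_{\ell\le j}2\ell=1/v_j$, we obtain

$$
D\ge\sum_jw_j\ge\sum_{\ell=1}^J\frac2{\ell+1}-J(J+1)\Big(\eta+\frac DQ\Big)\ge2H_{J+1}-3-\frac D{\eta Q},
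$$

where $H_m$ is the $m$th harmonic number.

The trapezoid rule for the convex function $1/x$ gives $\ln m\le H_m-\frac12-\frac1{2m}$. Combined with $\ln(m+1)\le\ln m+1/m$, this yields $\ln(m(m+1))\le2H_m-1$. By the maximality of $J$,

$$
2H_{J+1}-3\ge\ln\big((J+1)(J+2)\big)-2>\ln(1/\eta)-2=\rho.
$$

Since $D\to\rho$, we have a contradiction for large $Q$.

**Part (b).** Let $J=\lfloor\log_5(1/\eta)\rfloor$, which is at least $3$ because $\rho>0$. Put $r_\ell=5^{J-\ell}$. Then $r\le5^J/4$ and $\sum_{j>\ell}r_j\le r_\ell/4$, so (3) gives

$$
x^\ell_\ell\ge\frac34-\frac{5^\ell}4\Big(\eta+\frac DQ\Big).
$$

Since $\sum_{\ell\le J}5^\ell\le5/(4\eta)$, for large $Q$ we have

$$
\sum_\ell x^\ell_\ell\ge\frac{3J}4-\frac5{16}\Big(1+\frac D{\eta Q}\Big)\ge\frac{3J}4-\frac13.\tag{7}
$$

Write $b=Q^{2J}$ for the block size and $\mathrm{rk}(d)$ for the rank of $d$ under $M$. Every $d\in C_1^\ell$ has $\mathrm{rk}(d)\le|C_1^\ell|$, and $|C_1^\ell\cap B_{\ell,1}|\le b$. Hence, for any $h>0$,

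$$
\frac{|C_1^\ell\cap B_{\ell,1}|}b-\frac{|C_1^\ell|}{hb}
\le\frac{|C_1^\ell\cap B_{\ell,1}|}b\Big(1-\frac{|C_1^\ell|}{hb}\Big)
\le\frac1b\sum_{d\in B_{\ell,1}}\Big(1-\frac{\mathrm{rk}(d)}{hb}\Big)_+.
$$

The ranks are distinct positive integers, so the right-hand sides sum over $\ell$ to at most $h/2$. Taking expectations and using (4) and $s_1(C^\ell)\le Db$ gives

$$
\sum_\ell x^\ell_\ell\le\frac h2+\frac{JD}h.
$$

Choose $h=\sqrt{2JD}$ and combine with (7). Since $9/(32\ln5)>1/6$,

$$
D\ge\frac{(3J/4-1/3)^2}{2J}\ge\frac{9J}{32}-\frac14\ge\frac16\ln(1/\eta)-\frac{17}{32}=\rho+\frac{15}{32}.
$$

This is again a contradiction for large $Q$. ∎

### A.3 Proof of Theorem 2

The function $\mathrm{top}_s(f)$ is non-decreasing in $s$, vanishes where $f=0$, and has integral at most $s$. Considering the cases $u\ge\tau_f(s)$ and $u<\tau_f(s)$ shows that

$$
\mu\big(\mathrm{top}_s(f)\mathbf 1\{f>u\}\big)=\min\{s,\mu(f>u)\},\qquad u\ge0.\tag{8}
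$$

We compute $g_t$ from a regular conditional distribution of $V$. It is then continuous and non-increasing in $t$, with $g_1=0$. Consequently

$$
g_t>z\iff T_z>t.\tag{9}
$$

Since $\tau(s)$ is non-increasing, $y_s$ is non-decreasing in $s$.

**First-stage size.** Write $\tau=\tau(s)$. On $\{g_0\le\tau\}$, equivalence (9) gives $T_z=0$ for $z>\tau$. Therefore

$$
y_s\le\mathrm{top}_s(p)+\mathbf 1\{g_0>\tau\}+\int_{\eta\tau}^{\tau}\mathrm{top}_s(T_z)\frac{dz}z,
$$

where the integral is zero if $\tau=0$. The three terms have $\mu$-integrals at most $s$, $2s$ and $s\ln(1/\eta)$. Thus $\mu(y_s)\le(\ln(1/\eta)+3)s$ for all $s>0$.

Now take $s=s_1(A)$ and $\lambda=s/(1+s)$. The retrieved set is $\{\sigma\le s\}$, and its inclusion probability $y$ satisfies $y_s\le y\le y_{s'}$ for every $s'>s$. Letting $s'\downarrow s$ proves the bound on $s_1(C)$.

**First-stage risk.** By (8) and $\mu(a_1)=s$,

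$$
\mu(yp)\ge\mu(\mathrm{top}_s(p)\,p)=\int_0^1\min\{s,\mu(p>u)\}\,du\ge\mu(a_1p).
$$

Hence $R^{(1)}(C)\le R^{(1)}(A)$.

**Comparison at every ranker threshold.** Fix $t\in[0,1]$. By (8) and (9),

$$
\begin{aligned}
\mu(a_1g_t)&=\int_0^1\mu\big(a_1\mathbf 1\{g_t>z\}\big)\,dz\\
&\le\eta\tau s+\int_{\eta\tau}^1\min\{s,\mu(T_z>t)\}\,dz\\
&=\eta\tau s+\mu\Big(\int_{\eta\tau}^1\mathrm{top}_s(T_z)\mathbf 1\{z<g_t\}\,dz\Big).
\end{aligned}
$$

The inner integral is at most $g_t$. Since $\mathbf 1\{z<g_t\}\le g_t/z$, it is also at most $g_t$ times the integral in (1). It is therefore at most $y_sg_t\le yg_t$.

If $\tau>0$, then $\mu(g_0\ge\tau)\ge2s$, and so

$$
R^{(2)}(A)\ge\mu\big((1-a_1)g_0\big)\ge\tau(2s-s)=\tau s.
$$

The bound $R^{(2)}(A)\ge\tau s$ is trivial if $\tau=0$. We conclude that

$$
\mu(a_1g_t)\le\mu(yg_t)+\eta R^{(2)}(A)\qquad\text{for every }t\in[0,1].\tag{10}
$$

**Second stage.** Let

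$$
t=\inf\{u\ge0:\mu(y\mathbf 1\{V>u\})\le s_2(A)\}.
$$

Choose $\pi\in[0,1]$ so that $\phi=\mathbf 1\{V>t\}+\pi\mathbf 1\{V=t\}$ satisfies $\mu(y\phi)\le s_2(A)$, with equality if $t>0$. The ranker threshold $1-\gamma=F(t)-\pi\{F(t)-F(t-)\}$ accepts documents with probability $\phi$, up to a null set. Hence $s_2(C)\le s_2(A)$, and

$$
1-R^{(2)}(C)=\mu(y\phi V)=t\,s_2(A)+\mu(yg_t).
$$

On the other hand, $V\le t+(V-t)_+$ and $a_2\le a_1$ give

$$
1-R^{(2)}(A)=\mu(a_2V)\le t\,s_2(A)+\mu(a_1g_t).
$$

Subtracting and applying (10) completes the proof. ∎

### A.4 Proof of Theorem 3

**Lower bound.** Use the block problem with $\rho=1/(4\eta)$, $J=\lceil1/(2\eta)\rceil$, $r_\ell=1$ for $\ell\in[J]$, and

$$
N_{\ell,1}=Q^{4J},\qquad N_{\ell,2}=Q^{4J+2-2\ell},\qquad N_{\ell,k}=Q^{2\ell}\quad(k\ge3).
$$

All $J$ operating points have the same risk levels. Suppose that the bound fails at all of them. Inequality (5) applies with $k=2$ when $j<\ell$, and with $k=3$ when $j>\ell$. Thus (3) and (6) give

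$$
w_\ell\ge x_\ell^\ell\ge1-(J-1)(\eta+D/Q).
$$

Summing over $\ell$ yields

$$
D\ge J\{1-(J-1)\eta\}-J^2D/Q.
$$

Since $J\ge1/(2\eta)$ and $(J-1)\eta<1/2$, the first term exceeds $\rho$. This is a contradiction for large $Q$.

**Upper bound.** Let $A$ be feasible at levels $\alpha$, and take its coins to be independent of $U$. Put $\underline\alpha=\min_k\alpha_k$ and $s=s_1(A)$. With a common loss the risks are non-decreasing in $k$, so $R^{(1)}(A)\le\underline\alpha<1$. In particular, $s>0$.

Let $p=\mathbb E[W\mid\mathcal F_1]$ and $\theta=\eta\underline\alpha/s$. Set $C_1=\{Up\ge\min(\theta,1)\}$ and $C_k=C_1\cap A_k$ for $k\ge2$. The inclusion probability of $C_1$ is $y=(1-\theta/p)_+$, with $y=0$ where $p=0$. It satisfies

$$
(1-y)p\le\theta,\qquad y\le\frac p{4\theta},
$$

where the second inequality follows from $(p-2\theta)^2\ge0$.

A document outside $C_k$ lies either outside $A_k$ or in $A_1\setminus C_1$. Hence

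$$
R^{(k)}(C)\le R^{(k)}(A)+\mu\big(a_1(1-y)p\big)\le\alpha_k+\theta s\le(1+\eta)\alpha_k.
$$

Moreover,

$$
s_1(C)\le\mu(a_1)+\frac{\mu((1-a_1)p)}{4\theta}\le s+\frac{\underline\alpha}{4\theta}=\Big(1+\frac1{4\eta}\Big)s.
$$

The later sets are no larger than those of $A$, which proves the bound. ∎

### A.5 Proof of Corollary 2

**Part (a).** Use the scores of Theorem 2 with $\eta=n^{-1/2}$, drawing fresh coins for each query. We need two standard facts (Boucheron et al., 2013, Chapters 6 and 13).

1. For the class of upper quadrants in the plane, $\mathbb E\sup|P_n-P|\le C/\sqrt n$ with a universal constant $C$, where $P_n$ is the empirical measure of $n$ i.i.d. draws from $P$.
2. Suppose a function of $n$ independent variables changes by at most $1/n$ when one variable changes. Then it exceeds its mean by more than $u$ with probability at most $e^{-2nu^2}$.

For a given stage $k$, draw one document from each calibration query with probabilities $W^{(k)}$. The loss is the conditional probability that this document's two scores fall outside an upper quadrant. By Jensen's inequality and the first fact, the empirical risk $\widehat R_n^{(k)}$ satisfies

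$$
\mathbb E\sup_{\lambda,\gamma}|\widehat R^{(k)}_n-R^{(k)}|\le C/\sqrt n.
$$

By the second fact, for a suitable $C_0\ge1$, both suprema are at most $\epsilon_n$ with probability at least $1-\delta$.

Define

$$
\mathcal R=\{(\lambda,\gamma):\widehat R_n^{(k)}\le\alpha_k-\epsilon_n\text{ for }k=1,2\}.
$$

On the event above, every pair in $\mathcal R$ is valid, and $\mathcal R$ contains every pair with risks at most $\alpha_k-2\epsilon_n$. Since $\eta\le\epsilon_n$, Theorem 2 converts any cascade with risks at most $\alpha_k-3\epsilon_n$ into such a pair. It multiplies the objective by at most $\frac12\ln n+3$.

**Part (b).** Apply the construction of Theorem 1(a) with $\eta=24\epsilon_n\le1/8$ and $r_0=r$. There $v_\ell\le1/2$ and $\sum_jv_j\ge2/3$, so every $\beta_\ell$ lies in $[1/8,1/2)$. Given a retriever, take the level $\beta$ and weights $c$ supplied by the theorem, and set

$$
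\alpha_1=\alpha_2=\beta+3\epsilon_n\le(1+\eta)\beta.
$$

On the event in (2), Theorem 1(a) applies to every pair in $\mathcal R$. Its factor is

$$
\ln\frac1{24\epsilon_n}-2=\tfrac12\ln n-\tfrac12\ln\ln(2/\delta)-C_1,
$$

with $C_1=2+\ln(24C_0)$. ∎

### A.6 Proof of Theorem 4

**Upper bound.** Start with the full document set in place of $C_{k-1}$ when $k=1$, and construct the stages in order. Given $C_{k-1}$, define finite measures on $[0,1]$ by

$$
\nu_{\rm in}(I)=\mu\big(a_k\,p_k\mathbf 1_{C_{k-1}}\mathbf 1\{p_k\in I\}\big),\qquad
\nu_{\rm out}(I)=\mu\big((1-a_k)\,p_k\mathbf 1_{C_{k-1}}\mathbf 1\{p_k\in I\}\big).
$$

Let $\nu=\eta\nu_{\rm out}-\nu_{\rm in}$. Among the nonempty intervals of the form $[0,t]$ or $[0,t)$, choose $I$ to maximize $\nu(I)$. A maximizer exists because $t\mapsto\nu([0,t])$ is right-continuous with left limits on a compact interval. Set

$$
C_k=C_{k-1}\cap\{p_k\notin I\},\qquad E_k=C_{k-1}\setminus C_k.
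$$

By maximality, $\nu([0,u]\setminus I)\le0$ for all $u>0$. Integrate this against $du/u^2$ over $(0,\infty)$. Since $0\in I$ and $\int_v^\infty u^{-2}du=1/v$, we obtain

$$
\eta\,\mu\big((1-a_k)\mathbf 1_{C_k}\big)\le\mu\big(a_k\mathbf 1_{C_k}\big)\le s_k(A).
$$

It follows that $s_k(C)\le(1+1/\eta)s_k(A)$.

Maximality also gives $\nu(I)\ge\nu(\{0\})=0$. Since $a_j$ and $E_j$ are $\mathcal F_j$-measurable, this inequality at stage $j\le k$ gives

$$
\mu(W\mathbf 1_{E_j})\le(1+\eta)\mu\big((1-a_j)W\mathbf 1_{E_j}\big)\le(1+\eta)\mu\big((1-a_k)W\mathbf 1_{E_j}\big).
$$

The sets $E_1,\dots,E_k$ partition the complement of $C_k$. Summing over $j$ proves $R^{(k)}(C)\le(1+\eta)R^{(k)}(A)$.

**Lower bound.** We may assume $\rho>0$. Choose positive integers $r_1,r_2$ with $r_2>\eta r_1$ and $1+r_1/r_2>\rho$. Use the block problem with $J=2$, $r_0=0$, and

$$
N_{1,k}=r_1Q^3\quad(k\ge1),\qquad N_{2,1}=r_2Q^3+1,\qquad N_{2,k}=Q\quad(k\ge2).
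$$

The score $p_1$ is constant on each block and strictly larger on block 1. Suppose that the bound fails at operating point 2. By (3) and (5), for large $Q$,

$$
r_2x_2^2\ge r_2-\eta r_1-r_1D/Q>0.
$$

The retrieved set therefore meets block 2. Being an upper level set of $p_1$, it contains both blocks. Thus

$$
D\ge\frac{N_{1,1}+N_{2,1}}{N_{2,1}}.
$$

As $Q\to\infty$, the right-hand side tends to $1+r_1/r_2>\rho$ while $D\to\rho$, which is a contradiction. ∎
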